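# Computational Limits of Relaxations for Polynomial Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial bound $\gamma_{pb}(A)$ of an $n$-by-$n$ Schur matrix is the best constant in von Neumann's inequality for $A$. Its square is the value of a non-convex quadratic program, whose standard relaxation measures similarity to a contraction. By a theorem of Bourgain, this relaxation distinguishes $\gamma_{pb}(A)\le2$ from $\gamma_{pb}(A)\ge\mathrm{const}\cdot\log n$ in polynomial time.

This paper asks whether another efficient method can do better. Assuming the Exponential Time Hypothesis, it is shown that no polynomial time algorithm distinguishes $\gamma_{pb}(A)\le1+\epsilon$ from $\gamma_{pb}(A)\ge\log n/(\log\log n)^C$, where $C$ is an absolute constant. It is also shown that approximating $\gamma_{pb}(A)$ within any constant factor is NP-hard.

## 1. Introduction

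Megretski [13] treats three problems as instances of quadratic programming: optimization on a hypercube, the structured singular value, and the polynomial bound of a matrix. For the first two he records both a relaxation gap and NP-hardness. For the third, which is the finite dimensional Halmos problem, only the gap is discussed. He also points out that redundant constraints can improve a relaxation.

This leaves a natural question. Pisier [17] showed that one convex test, the search for a well conditioned quadratic Lyapunov function, can fail on polynomially bounded matrices. *Is there a better efficient test of polynomial boundedness?* A lower bound on the gap of one relaxation, however sharp, does not exclude this. The two constants have been compared for small matrices in [7], but no complexity lower bound for the polynomial bound seems to have been known, even for exact computation.

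Under the Exponential Time Hypothesis, the answer is that the guarantee of the standard relaxation cannot be improved by more than a power of $\log\log n$. The proof converts a test for entanglement into a nilpotent matrix. Von Neumann's inequality almost holds for this matrix if all product vectors fail the test, and is violated by an almost logarithmic factor if some product vector passes it.

Section 2 recalls the standard relaxation and states the results. Section 3 contains the operator theoretic construction. Section 4 gives the reductions from satisfiability.

### Notation and Terminology

The prime denotes Hermitian conjugation, and $\langle x,y\rangle=y'x$. Vectors and scalar polynomials are complex. $\mathbf E$ denotes expectation, in particular the mean over the unit circle $\mathbf T$ or a torus $\mathbf T^h$. For functions, $\|\cdot\|$ is the $L^2$ norm. A trigonometric polynomial has *degree at most* $\Lambda$ if its frequencies lie in $[-\Lambda,\Lambda]$. Logarithms are natural. Algorithms are deterministic, and their input matrices have real rational entries written in binary.

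The following *substitution rule* will be used twice. If a trigonometric polynomial on $\mathbf T^h$ has degree less than an integer $B$ in each variable, then substituting $w_l=z^{B^l}$ preserves its mean. Indeed, $\sum j_lB^l=0$ with $|j_l|<B$ forces all $j_l=0$.

## 2. Testing Polynomial Boundedness

This section compares what the standard relaxation achieves with what any efficient algorithm can achieve.

### 2.1. The Standard Relaxation

Let $A$ be a Schur matrix, i.e. one with spectral radius less than 1. Put
$$\gamma_{pb}(A)=\sup\{\|p(A)\|:\ \|p\|_\infty\le1\},\qquad 
\gamma_{sc}(A)=\inf\{\|S\|\|S^{-1}\|:\ \|SAS^{-1}\|\le1\},$$
where $p$ ranges over scalar polynomials. For real $A$, allowing only real polynomials reduces $\gamma_{pb}$ by a factor of at most 2, which does not affect the results of this section. As explained in [13],
$$\gamma_{pb}(A)^2=\sup\Big\{|w|^2:\ \sum_{j\ge0}A^j(vv'-ww')(A')^j\ge0,\ |v|\le1\Big\}.\tag{1}$$
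Replacing $vv'$ and $ww'$ by positive semidefinite matrices gives $\gamma_{sc}(A)^2$, which is a form of Paulsen's theorem [16]. The theorems of von Neumann and Bourgain [3] give
$$\gamma_{pb}(A)\le\gamma_{sc}(A)\le\mathrm{const}\cdot\gamma_{pb}(A)^4\log(n+1).\tag{2}$$

An algorithm is said to *separate $a$ from $b(n)$* if, for all large $n$, it accepts the $n$-by-$n$ Schur matrices with $\gamma_{pb}\le a$ and rejects those with $\gamma_{pb}\ge b(n)$. The next statement is a routine consequence of (2).

**Lemma 2.1.** *For some constant $C_0$, a polynomial time algorithm separates $2$ from $C_0\log n$.*

*Proof.* If $\gamma_{pb}(A)\le2$, there is a real symmetric $P$ with $I\le P\le GI$ and $P\ge A'PA$, where $G=O(\log^2n)$ is a known integer. Let $P_0-A'P_0A=I$. This linear system has a solution of polynomial bit length. The set
$$\{Q:\ I\le Q\le(2G+2)I,\ Q\ge A'QA\}$$
contains a ball centered at $2P+P_0/\mathrm{tr}[P_0]$ whose radius has polynomial bit length. If $\gamma_{pb}(A)^2>2G+2$, the set is empty. The ellipsoid method distinguishes these cases. □

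### 2.2. Lower Bounds for All Algorithms

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, satisfiability of 3-CNF formulas in $v$ variables cannot be decided in time $O(2^{cv})$.

**Theorem 2.2.** *Assume ETH. There is an absolute constant $C$ such that the following statements hold for every $\epsilon>0$, even when the inputs are restricted to nilpotent matrices.*

*(a) No polynomial time algorithm separates $1+\epsilon$ from $\log n/(\log\log n)^C$.*

*(b) If $0<\theta<1$ and $1\le\kappa<2-\theta$, then no algorithm running in time $\exp(O(\log^\kappa N))$ on inputs of length $N$ separates $1+\epsilon$ from $(\log n)^\theta$.*

In particular, (a) applies to every strengthening of the relaxation of (1) that can be constructed and solved in polynomial time.

When the smaller value of $\gamma_{pb}$ is allowed to be large, ETH is not needed.

**Theorem 2.3.** *For every constant $L>1$, approximating $\gamma_{pb}(A)$ within a factor of $L$, for rational Schur matrices $A$, is NP-hard.*

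## 3. Matrices with Many Time Scales

In this section a property of two matrix trigonometric polynomials is converted into a polynomial bound. The use of lacunary scales, and of the square function of the dilations of $p$, comes from Pisier [17]. His operator has two diagonal blocks, and $K$ scales produce a gain of order $\sqrt K$. Here a third block is inserted and the scales act on almost disjoint sets, which allows a gain of order $K$.

### 3.1. Flat and Peaked Pairs

**Definition 3.1.** *Let $X,Y$ be $d$-by-$d$ trigonometric polynomials of degree at most $\Lambda$, where $\Lambda\ge1$ is an integer, with rational coefficients. The pair is* normalized *if $\mathbf E|Xx|^2\le1$ and $\mathbf E|Yx|^2\le1$ for all unit $x\in\mathbf C^d$. It is $K$-*flat *if, for all unit $x,y$,*
$$\mathbf E(|Xx|^2-1)_+\le\frac1K,\qquad\mathbf E(|Yx|^2-1)_+\le\frac1K,\qquad\mathbf E|\langle Yx,Xy\rangle|\le\frac1K.$$
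*It is $K$-*peaked *if there are unit $x,y$ and scalar trigonometric polynomials $b,\chi$ of degree at most $\Lambda$ such that*
$$|b|\le\chi\le1,\qquad\mathbf E\chi\le\frac1K,\qquad|\mathbf E\,b\langle Yx,Xy\rangle|\ge\frac12.$$

**Theorem 3.2.** *Given a normalized pair, an integer $K\ge2$ and a rational $t>0$, one can construct a nilpotent rational matrix $A$ of size $n$, where $d\le n\le d(10K\Lambda)^{4K+2}$, such that*

*(a) $\gamma_{pb}(A)\le(1+2t)^2$ if the pair is $K$-flat;*

*(b) $\gamma_{pb}(A)\ge t^2K/10$ if the pair is $K$-peaked.*

*The construction takes time polynomial in $n$ and the length of the data.*

### 3.2. Proof of Theorem 3.2

**3.2.1. A Homomorphism.** For $1\le k\le K+1$ put
$$R=(10K\Lambda)^2,\qquad N_k=R^{2k},\qquad\rho_k=1-R^{1-2k}.$$
Thus $N_k(1-\rho_k)=R$ and $N_k(1-\rho_{k+1})=1/R$. For a function $f$ on $\mathbf T$, let $f_k$ be obtained by multiplying its $j$-th Fourier coefficient by $\rho_k^{|j|}$. For $k\le K$ let
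$$X^{(k)}(z)=X(z^{N_k}),\qquad Y^{(k)}(z)=z^{-3\Lambda N_k}Y(z^{N_k}).$$

Let $H_+$ and $H_-$ be the subspaces of $L^2(\mathbf T;\mathbf C^d)$ with frequencies $\ge0$ and $\le0$ respectively, and let $H_0=L^2(\mathbf T;\mathbf C^d)^K$. Define $U:H_+\to H_0$ and $V:H_-\to H_0$ by
$$Uf=(Y^{(k)}f_k)_{k=1}^K,\qquad Vg=(X^{(k)}g_k)_{k=1}^K.$$

For a polynomial $p$, let $\pi_\pm(p)$ be the compression to $H_\pm$ of multiplication by $p$. Thus $\pi_+(p)f=pf$ and $\pi_-(p)'g=\bar pg$. Let $\pi_0(p)$, $\sigma(p)$ and $\Phi(p)$ multiply the $k$-th component of $H_0$ by
$$p_{k+1},\qquad p_k,\qquad\phi_k=p_{k+1}-p_k,$$
respectively. The maps $\pi_\pm,\pi_0,\sigma$ are contractive homomorphisms, and
$$U\pi_+(p)=\sigma(p)U,\qquad\pi_-(p)V'=V'\sigma(p),$$
$$\Phi(pq)=\sigma(p)\Phi(q)+\Phi(p)\Phi(q)+\Phi(p)\sigma(q).$$
These identities and $\pi_0=\sigma+\Phi$ show that
$$u(p)=\begin{bmatrix}\pi_-(p)&tV'\Phi(p)&t^2V'\Phi(p)U\\0&\pi_0(p)&t\Phi(p)U\\0&0&\pi_+(p)\end{bmatrix}$$
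is a unital homomorphism acting on $H_-\oplus H_0\oplus H_+$.

**3.2.2. Reduction to Finite Dimension.** Let $M=4\Lambda N_K$. The operators $U$ and $V'$ lower frequencies by at most $M$, while $\pi_\pm(p),\pi_0(p),\Phi(p)$ do not lower them. Hence the following two subspaces of triples $(g,\xi,f)$ are invariant under $u$:

- $\mathcal N_1$, where $g$ has frequencies $\ge-2M$ and $\xi$ has frequencies $\ge-M$;
- $\mathcal N_2\subset\mathcal N_1$, where $g=0$, $\xi$ has frequencies $>M$, and $f$ has frequencies $>2M$.

Let $A$ be the matrix, in the Fourier basis, of the compression of $u(z)$ to $\mathcal N_1\ominus\mathcal N_2$. By invariance, $p(A)$ is the compression of $u(p)$.

The size of $A$ is $n=d(K+2)(2M+1)$. Its diagonal blocks are sums of scaled truncated shifts, so $A$ is nilpotent. Its entries are formed from $t$, the coefficients of $X,Y$, and the powers $\rho_k^j$ with $j\le2M$. They are therefore rational and computable in the stated time.

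**3.2.3. The Flat Case.** Let $\|p\|_\infty\le1$, so that $|\phi_k|\le2$. Let $f\in H_+$ and $g\in H_-$ be unit vectors. For every $F\in H_+$, Parseval's identity gives $\sum_k\|F_{k+1}-F_k\|^2\le\|F\|^2$, because $\sum_k(\rho_{k+1}^j-\rho_k^j)^2\le1$. Since
$$\phi_kf_k=\big[(pf)_{k+1}-(pf)_k\big]-p_{k+1}(f_{k+1}-f_k),$$
it follows that
$$\sum_k\|\phi_kf_k\|^2\le4.\tag{3}$$

Divide $\mathbf T$ into $N_k$ equal arcs, and let $\tilde f_k$ be the average of $f_k$ on each arc. The angular derivative of $f_k$ has norm at most $\sup_jj\rho_k^j\le1/(e(1-\rho_k))$. The Poincaré inequality on the arcs gives
$$\|f_k-\tilde f_k\|\le\frac2{N_k}\cdot\frac1{e(1-\rho_k)}\le\frac1R.\tag{4}$$
The same estimate holds for $g_k$ and its averages $\tilde g_k$. By (3) and (4), $\sum\|\phi_k\tilde f_k\|^2\le9$.

On each arc, $\tilde f_k$ and $\tilde g_k$ are constant and $z^{N_k}$ runs once over $\mathbf T$. Flatness can therefore be applied arc by arc:
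$$\|\phi_kY^{(k)}\tilde f_k\|^2\le\|\phi_k\tilde f_k\|^2+\frac4K,\qquad
\mathbf E|\langle Y^{(k)}\tilde f_k,X^{(k)}\tilde g_k\rangle|\le\frac1K.$$
Normalization implies $\|X(w)\|^2,\|Y(w)\|^2\le2\Lambda+1\le3\Lambda$. Removing the tildes by means of (4) yields
$$\|\Phi(p)Uf\|\le\sqrt{13}+\frac{2\sqrt{3\Lambda K}}R\le4,$$
$$|\langle\Phi(p)Uf,Vg\rangle|\le2K\Big(\frac1K+\frac{6\Lambda}R\Big)\le4.$$
The argument for the first bound, with $\bar p,g,X$ in place of $p,f,Y$, also gives $\|\Phi(p)'Vg\|\le4$. Adding the norms of the three block diagonals shows that $\|u(p)\|\le1+4t+4t^2$. This proves (a).

**3.2.4. The Peaked Case.** Take $x,y,b,\chi$ from Definition 3.1. Write $w_l=z^{N_l}$ and put
$$p(z)=\sum_{l=1}^Kw_l^{3\Lambda}b(w_l)\prod_{i<l}(1-\chi(w_i)).$$
The frequencies of the $l$-th term are at least $2\Lambda N_l-\Lambda\sum_{i<l}N_i>0$, so $p$ is a polynomial. Since $|b|\le\chi\le1$, telescoping gives $\|p\|_\infty\le1$.

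Let
$$c(w)=w^{-3\Lambda}\langle Y(w)x,X(w)y\rangle=\sum_{j=\Lambda}^{5\Lambda}c_jw^{-j},\qquad|c_j|\le1.$$
The constant triples $(0,0,x)$ and $(y,0,0)$ belong to $\mathcal N_1\ominus\mathcal N_2$. The corresponding matrix coefficient of $p(A)$ equals
$$t^2\sum_k\mathbf E\,\phi_kc(w_k)=t^2\sum_{k,j}c_j\,\hat p(jN_k)\big(\rho_{k+1}^{jN_k}-\rho_k^{jN_k}\big).$$
Here $1-\rho_{k+1}^{jN_k}\le5\Lambda/R$ and $\rho_k^{jN_k}\le e^{-R}\le1/R$. Replacing each $\phi_k$ by $p$ thus changes the expression by at most $30t^2K\Lambda^2/R=0.3t^2/K$.

The product $p\,c(w_k)$ has degree at most $9\Lambda<R^2$ in each $w_l$. By the substitution rule, its mean can be computed with independent $w_l$. The terms of $p$ with $l>k$ contribute zero after integration in $w_l$. Those with $l<k$ contribute zero after integration in $w_k$. Therefore
$$\mathbf E\,p\,c(w_k)=(1-\mathbf E\chi)^{k-1}\,\mathbf E\,b\langle Yx,Xy\rangle.$$
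Since $(1-1/K)^{K-1}\ge1/e$,
$$\|p(A)\|\ge t^2\Big(\frac K{2e}-\frac{0.3}K\Big)\ge\frac{t^2K}{10}.\qquad\square$$

## 4. Proofs of the Lower Bounds

This section shows that flat and peaked pairs are hard to tell apart, and then proves Theorem 2.3 by a separate argument.

### 4.1. Pairs Defined by Product Vectors

For $d$-by-$d$ matrices $T_1,\dots,T_m$ with $\sum T_j'T_j\le I$, let
$$\nu=\max\Big\{\Big\|\sum a_jT_j\Big\|:\ a\in\mathbf C^m,\ |a|=1\Big\}\le1.$$
If $T$ is the column of the $T_j$, then $\nu^2$ is the maximum of the quadratic form of $TT'$ over unit product vectors $a\otimes y$. Computing it is the *best separable state* problem [10].

**Theorem 4.1.** *There is an absolute constant $K_0$ with the following property. Given rational $T_j$ as above, an integer $K\ge K_0$ and a rational $t>0$, one can construct a nilpotent rational matrix $A$ of size $n\ge d$ such that*
$$\log n=O\big(\log K\cdot(\log d+K\log(mK))\big),\tag{5}$$
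$$\nu\le K^{-2}\ \Rightarrow\ \gamma_{pb}(A)\le(1+2t)^2,\qquad\nu\ge1-(\log K)^{-2}\ \Rightarrow\ \gamma_{pb}(A)\ge t^2K/10.$$
*The construction takes time polynomial in $n$ and the length of the data.*

*Proof.* Replace each $T_j$ by four copies of $T_j/2$, and let $m$ denote the new number of matrices. This preserves $\nu$, and the maximum is now attained at a vector with all $|a_j|\le1/2$.

Put $\lambda_j=j+(3m+1)j^2+(3m+1)^3j^3$. A sum of three of these numbers determines the first three power sums of the indices, and hence the indices up to order. The same then holds for sums of two, so the differences $\lambda_i-\lambda_j$ with $i\ne j$ are distinct. With $h=\lceil128\log K\rceil+1$, define
$$Z(w)=\sum_jT_jw^{\lambda_j},$$
$$Y=Z(w_1)\otimes Z(w_2)\otimes\dots\otimes Z(w_h),\qquad X=I\otimes Z(w_2)\otimes\dots\otimes Z(w_h).$$
The required estimates will first be proven on $\mathbf T^h$.

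*Flatness.* Let $Z$ act on one tensor factor of a vector $x$. The Gram matrix $\Gamma$ of the vectors $(T_j\otimes I)x$ satisfies $\mathrm{tr}[\Gamma]\le|x|^2$ and $\|\Gamma\|\le\nu^2|x|^2$. Hence
$$\mathbf E|Zx|^2\le|x|^2,\qquad\mathrm{Var}\,|Zx|^2=\sum_{i\ne j}|\Gamma_{ij}|^2\le\nu^2|x|^4,\qquad\mathbf E|\langle Zx,y\rangle|^2\le\nu^2|x|^2|y|^2.\tag{6}$$
The first inequality, applied repeatedly, gives normalization.

Suppose that $\nu\le K^{-2}$ and $|x|=|y|=1$. By (6), applying any subset of the $h$ factors to $x$ produces a vector whose norm has fourth moment at most $(1+\nu^2)^h\le2$. The variance of a function of independent variables is at most the sum of its expected one-variable variances (the Efron–Stein inequality). Using also $Y=(Z(w_1)\otimes I)X$, we obtain
$$\mathrm{Var}\,|Yx|^2,\quad\mathrm{Var}\,|Xx|^2,\quad\mathbf E|\langle Yx,Xy\rangle|^2\ \le\ 2h\nu^2\le K^{-2}.\tag{7}$$
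Normalization and (7) imply the three flatness inequalities, by Cauchy–Schwarz.

*Peakedness.* Suppose that $\nu\ge1-(\log K)^{-2}$, so that $\eta=h(1-\nu)=O(1/\log K)$. Choose unit vectors $a,x_0,y_0$ with $|a_j|\le1/2$ and $\sum\bar a_j\langle T_jx_0,y_0\rangle=\nu$. Let $\zeta(w)=\sum a_jw^{\lambda_j}$ and $v=|\zeta|$. By the choice of the $\lambda_j$,
$$\mathbf Ev^2=1,\qquad\mathbf Ev^4=2-\sum|a_j|^4\in[7/4,2],\qquad\mathbf Ev^6\le6.$$
Hölder's inequality gives $\mathbf Ev\ge2^{-1/2}$. In the other direction,
$$\tfrac34\le\mathbf E(v^2-1)^2=\mathbf E(v-1)(v^3+v^2-v-1)\le6\|v-1\|,$$
and $\|v-1\|^2=2-2\mathbf Ev$. Thus $\mathbf Ev\le127/128$.

Let $G=\prod_{l=2}^h\zeta(w_l)$. Then $\mathbf E|G|^2=1$ and $\mathbf E|G|\le1/K$. Consequently $\Omega=\{|G|^2>K\}$ has measure at most $1/K$, and $\mathbf E1_\Omega|G|^2\ge1-K^{-1/2}$.

Put $x=x_0^{\otimes h}$, $y=y_0\otimes x_0^{\otimes(h-1)}$ and $y_*=y_0^{\otimes h}$. Since $\mathbf E\langle Zx_0,\zeta y_0\rangle=\nu$, both $\|Yx-\zeta(w_1)Gy_*\|^2$ and $\|Xy-Gy_*\|^2$ are at most $2-2\nu^h\le2\eta$. Hence $c=\langle Yx,Xy\rangle$ is within $2\sqrt{2\eta}$ of $\zeta(w_1)|G|^2$ in $L^1$. For large $K_0$ this gives
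$$\mathbf E1_\Omega|c|\ge2^{-1/2}(1-K^{-1/2})-2\sqrt{2\eta}\ge0.6.$$

Let $J=20h\lambda_m^2$. Let $\mathcal F$ be convolution with the product Fejér kernel, whose multiplier is $\prod_l(1-|j_l|/J)_+$. The function $c$ has degree at most $\lambda_m$ in each variable, and $\mathbf E|c|\le1$. Smoothing in one variable changes it by at most $\sum_{|j|\le\lambda_m}|j|/J\le2\lambda_m^2/J$ in $L^1$. Therefore $\mathbf E|\mathcal Fc-c|\le0.1$. Define
$$b=\mathcal F(1_\Omega\,\bar c/|c|),\qquad\chi=\mathcal F1_\Omega,$$
with $0/0=0$. The kernel is even, non-negative and of mean one. It follows that $|b|\le\chi\le1$, $\mathbf E\chi\le1/K$ and $|\mathbf Ebc|\ge1/2$.

*One variable.* Substitute $w_l=w^{(3J)^l}$. By the substitution rule, this preserves normalization, the quantities in (7), $\mathbf E\chi$ and $\mathbf Ebc$. Pointwise inequalities are preserved as well. The resulting $X,Y,b,\chi$ have degree at most $\Lambda=(3J)^{h+1}$.

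The pair is computed from the $T_j$ and $K$ alone. Its size is $d^h$, and $\log\Lambda=O(h\log(mh))$. Theorem 3.2 now gives all the assertions. □

### 4.2. Satisfiability and Product Vectors

**4.2.1. Factors of Unequal Size.** In (5), $\log m$ is multiplied by $K$ while $\log d$ is not. Hard instances with $m$ much smaller than $d$ are therefore needed. The next lemma is an unbalanced version of the protocol of Natarajan and Zhang [15], which combines the uniformity test of Chen and Drucker [6] with birthday repetition [1]. Exponential decay for classical birthday repetition is due to Manurangsi and Raghavendra [12]. A direct proof is given here.

**Lemma 4.2.** *Given a 3-CNF formula with $s$ clauses and integers $1\le r\le k\le s$, let $m=(7s)^r$ and $d=(7s)^{r+k}$. In time polynomial in $d$ one can construct rational $d$-by-$d$ matrices $T_1,\dots,T_m$, with $\sum T_j'T_j\le I$, such that*

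*(a) if the formula is satisfiable, then $\nu\ge1-48/r$;*

*(b) if every assignment violates at least $\delta s$ clauses, where $0<\delta\le1$ and $k\ge56/\delta$, then $\nu\le\exp(-\delta^2rk/(6400s))$.*

*Proof.* For each clause, enumerate the satisfying assignments of its variables, with repetitions if needed, so that there are exactly seven. Let $H=\mathbf C^s\otimes\mathbf C^7$. A basis vector of $H^{\otimes k}$ is then a *list* of $k$ clauses, each with a satisfying assignment. A unit vector defines a random list, with probabilities equal to the squared moduli of its coordinates.

Let $E_i$ be the orthogonal projection onto the constant vectors in $\mathbf C^i$. Put
$$Q_0=E_s\otimes E_7,\qquad Q_1=I\otimes(I-E_7).$$
For $S\subset\{1,\dots,k\}$, let $Q_S$ be the tensor product with $Q_0$ at the positions in $S$ and $Q_1$ elsewhere. Then $\Pi_k=\sum_{|S|\ge k/14}Q_S$ is an orthogonal projection.

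Let $W$ be a set of at least $\delta s/2$ clauses, and let $D_W$ project onto the lists avoiding $W$. It acts only on the factors $\mathbf C^s$. Therefore $Q_SD_WQ_{\tilde S}=0$ for $S\ne\tilde S$, and $Q_SD_WQ_S\le(1-\delta/2)^{|S|}Q_S$. For every unit vector in the range of $\Pi_k$, it follows that
$$\Pr(\text{the list avoids }W)\le e^{-\delta k/28}.\tag{8}$$
The same holds with $r$ in place of $k$.

Say that two lists *agree* if no variable receives a value in the first and the opposite value in the second. Let $P$ be the coordinate projection in $H^{\otimes r}\otimes H^{\otimes k}$ onto the agreeing pairs. Let the $T_j$ be the $m$ block rows of the contraction $(\Pi_r\otimes\Pi_k)P$, padded with zero rows. Then
$$\nu=\max_{|a|=|y|=1}|P(\Pi_ra\otimes\Pi_ky)|.$$

(a) A satisfying assignment selects one of the seven basis vectors for each clause. Let $\psi$ be their normalized sum. Then $|Q_0\psi|^2=1/7$ and $|Q_1\psi|^2=6/7$. Chebyshev's inequality for the binomial distribution gives $|\Pi_k\psi^{\otimes k}|^2\ge1-24/k$. Since $P$ fixes $\psi^{\otimes(r+k)}$,
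$$\nu\ge|\Pi_r\psi^{\otimes r}|^2\,|\Pi_k\psi^{\otimes k}|^2\ge1-48/r.$$

(b) Choose the maximizing $a,y$ in the ranges of $\Pi_r,\Pi_k$. Let $\alpha,\beta$ be the independent random lists that they define. These lists agree with probability $\nu^2$. Take $l=\lceil56s/(\delta r)\rceil$ independent copies $\alpha_i$ of $\alpha$. By Jensen's inequality, $\beta$ agrees with all of them with probability at least $\nu^{2l}$.

By (8) and a union bound over $W$, the probability that at least $\delta s/2$ clauses are absent from all the $\alpha_i$ is at most $2^se^{-\delta rl/28}\le e^{-s}$. Fix the $\alpha_i$ outside this event. Choose an assignment which gives every variable occurring in them one of the values it receives there. At least $\delta s/2$ clauses both occur in the $\alpha_i$ and are violated by this assignment. If $\beta$ contains one of these clauses, it disagrees with some $\alpha_i$. Applying (8) again,
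$$\nu^{2l}\le e^{-s}+e^{-\delta k/28}\le2e^{-\delta k/28}\le e^{-\delta k/56}.$$
Since $l\le57s/(\delta r)$, this proves (b). □

**4.2.2. Proof of Theorem 2.2.** The sparsification lemma [11] and Dinur's PCP theorem with quasi-linear size [8] have the following standard consequence. There are absolute constants $\delta,\mu>0$ such that, under ETH, no algorithm running in time $\exp(o(s/\log^\mu s))$ distinguishes satisfiable 3-CNF formulas with $s$ clauses from those in which every assignment violates at least $\delta s$ clauses.

Fix a rational $t>0$ with $(1+2t)^2\le1+\epsilon$, and let $\ell=\lceil\log s\rceil$. For part (a), take $k=\lceil s/\ell^{\mu+3}\rceil$. For part (b), choose $\tau$ with $\theta<\tau<2-\kappa$, and take $k=\lceil s^{1/(2-\tau)}\rceil$. In both cases put
$$r=\lceil s\ell^2/k\rceil,\qquad K=\lfloor k/r\rfloor.$$
For large $s$ we have $\ell^3\le r\le k\le s$ and $K_0\le K\le s$. For the two kinds of formulas, Lemma 4.2 gives respectively
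$$\nu\ge1-48/\ell^3\ge1-(\log K)^{-2},\qquad\nu\le e^{-\delta^2\ell^2/6400}\le K^{-2}.$$
Theorem 4.1 then produces, in time $n^{O(1)}$, a nilpotent matrix with $\gamma_{pb}\ge t^2K/10$ in the first case and $\gamma_{pb}\le1+\epsilon$ in the second. By (5) and $n\ge d$,
$$k\le\log n=O(k\ell^2).$$
In particular, $\log\log n$ has the same order as $\ell$.

In part (a), $r=O(\ell^{\mu+5})$, so $K\ge\mathrm{const}\cdot\log n/\ell^{\mu+7}$. Hence $t^2K/10\ge\log n/(\log\log n)^{\mu+8}$ for large $s$. With $C=\mu+8$, a polynomial time separation would distinguish the formulas in time $\exp(O(s/\ell^{\mu+1}))$, contradicting ETH.

In part (b), $K$ has order $k^\tau/\ell^2$, so $t^2K/10\ge(\log n)^\theta$ for large $s$. The formulas would be distinguished in time $\exp(O((k\ell^2)^\kappa))$. Since $\kappa/(2-\tau)<1$, this again contradicts ETH. □

### 4.3. NP-Hardness of Approximation

The proof of Theorem 2.3 passes through the quantity
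$$\Theta=\max_{|a_i|\le1}\Big\|\sum_{i=1}^qa_iB_i\Big\|=\max_{|x|=|y|=1}\sum_{i=1}^q|\langle B_ix,y\rangle|,$$
for suitable matrices $B_i$. Related reductions to operator norms appear in [4], and the use of tuples below is a simple form of fortification [14].

**4.3.1. A Labeling Problem.** The PCP theorem and parallel repetition [18], in the regular form of [9], give the following result. For every $\eta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish two kinds of biregular bipartite graphs with relations $\mathcal R_e\subset\Sigma^2$ on the edges. In the first kind, some labeling of the vertices satisfies every relation. In the second, no labeling satisfies more than a fraction $\eta$.

Fix an integer $D$ and take $\eta=D^{-6}$. Form a new multigraph whose vertices are $D$-tuples of left vertices or of right vertices, with labels in $\Sigma^D$. A random new edge is obtained as follows. Choose an old edge, insert each of its ends at an independent random position of a tuple, and fill the other positions independently and uniformly. The new relation is the old one, applied at the two chosen positions.

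The new instance has polynomial size, and is satisfiable if the old one is. The bound $\eta$ is also preserved, because a labeling of tuples gives a random labeling of each old vertex by inserting it into a random tuple.

For real functions $F,G$ of the left and right tuples of a random edge,
$$\mathbf EFG\le\mathbf EF\,\mathbf EG+\|F\|\|G\|/D.\tag{9}$$
Indeed, $F$ and $G$ are independent given the old edge. The conditional mean of $F$ is the average of its $D$ one-coordinate conditional means, whose variances sum to at most $\mathrm{Var}\,F$. Its variance is thus at most $\|F\|^2/D$, and the same applies to $G$.

On the new instance, define
$$\omega=\max\ \mathbf E_{e=(v,w)}\Big(\sum_{(i,j)\in\mathcal R_e}|x_{v,i}|^2|y_{w,j}|^2\Big)^{1/2},$$
subject to $\mathbf E|x_v|^2=\mathbf E|y_w|^2=1$. A satisfying labeling gives $\omega\ge1$.

In the other case, let $F=|x_v|$ and $G=|y_w|$. The integrand is $FG\sqrt{P_e}$, where $P_e$ is the probability that independent labels, drawn proportionally to $|x_{v,i}|^2$ and $|y_{w,j}|^2$, satisfy $\mathcal R_e$. (Use any label at a vertex where the vector is zero.) Then $\mathbf EP_e\le\eta$, so the region $F,G\le D$ contributes at most $D^2\sqrt\eta=1/D$. Since $\mathbf EF1_{F>D}\le1/D$, inequality (9) bounds the contribution of $F>D$ by $2/D$. The region $G>D$ is treated in the same way. Hence $\omega\le5/D$.

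For every new edge $e=(v,w)$ and every array of signs $(\sigma_{ij})_{i,j\in\Sigma^D}$, define $B_{e,\sigma}$ by
$$\langle B_{e,\sigma}x,y\rangle=\sum_{(i,j)\in\mathcal R_e}\sigma_{ij}x_{v,i}\bar y_{w,j}.$$
Enumerate these matrices as $B_1,\dots,B_q$. Let $n_1,n_2$ be the numbers of left and right tuples, and put $\Theta_0=q/\sqrt{n_1n_2}\ge1$. Khintchine's inequality gives
$$\Theta_0\,\omega/\sqrt3\le\Theta\le\Theta_0\,\omega.\tag{10}$$

**4.3.2. Proof of Theorem 2.3.** The points $z_i=1-2^{-i}$ form an interpolating sequence [5]. That is, for an absolute constant $C_1$, any values of modulus at most 1 are taken at these points by an analytic function bounded by $C_1$ in the disc.

Let $\Delta=\mathrm{diag}(z_1I,\dots,z_qI)$ and $B=[B_1\ \cdots\ B_q]$, and let $E$ be the column of $q$ identity matrices. Consider the Schur matrix
$$A=\begin{bmatrix}0&tB&0\\0&\Delta&tE\\0&0&0\end{bmatrix}.$$
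For $\|p\|_\infty\le1$, write $p=\hat p(0)+zf$ and $f=\hat p(1)+zg$. Then $\|f\|_\infty\le2$ and $\|g\|_\infty\le3$. The off-diagonal blocks of $p(A)$ are $tBf(\Delta)$, $tf(\Delta)E$ and $t^2\sum g(z_i)B_i$. Therefore
$$t^2\Theta/C_1\le\gamma_{pb}(A)\le3t^2\Theta+2t(\|B\|+\|E\|)+1.$$
For the lower bound, let $g$ interpolate the maximizing $a_i$, and take for $p$ the Fejér means of $z^2g/C_1$.

Choose an integer $t$, of polynomial bit length, for which the last two terms sum to at most $t^2/D$. By (10), the two kinds of instances give
$$\gamma_{pb}(A)\ge\frac{t^2\Theta_0}{\sqrt3\,C_1}\qquad\text{and}\qquad\gamma_{pb}(A)\le\frac{16\,t^2\Theta_0}D$$
respectively. Since $D$ is an arbitrary constant, the theorem follows. □

### 4.4. Discussion

The condition $\gamma_{pb}(A)=1$ is easy to check, being equivalent to $\|A\|\le1$. Under ETH, Lemma 2.1 and Theorem 2.2 determine what remains of this criterion once a fixed tolerance $0<\epsilon\le1$ is allowed. Polynomial time suffices to separate $1+\epsilon$ from $C_0\log n$, and does not suffice when the second threshold is divided by a fixed large power of $\log\log n$.

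Two points are not settled here. The first is the power of $\log\log n$. The second is whether separating $1+\epsilon$ from a large constant is NP-hard; the matrices used for Theorem 2.3 have large polynomial bounds in both cases. For fixed $K$, Theorem 4.1 is a polynomial time reduction from a constant gap version of the best separable state problem, whose exact complexity is still open (see [2]). Any stronger lower bound for that version would carry over to polynomial boundedness.
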